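\documentclass[12pt]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[boxed]{algorithm2e}

\newcommand{\Topt}{T_{opt}}
\newcommand{\LP}{\overline{D}}
\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}

\begin{document}

\title{Lossless Rounding for Scheduling Unit Tasks with Dependencies on Asymmetric Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling of tasks with arbitrary dependencies on processors of different speeds. For unit tasks and two speeds, we approximate the makespan within a factor $3-\rho$ in deterministic polynomial time, where $\rho$ is the share of the total speed that belongs to the fast processors. For unit tasks and $K$ speeds we obtain the factor $K+1$. Both results hold for any numbers of processors. The best earlier factors valid on all platforms were $4.147$ and more than $K+1+\ln K$. Chatzigiannakis, Giannoulis and Spirakis stated an expected factor $3$ for two speeds, but we show that their rounding has an unbounded factor. Our algorithm ``Slots'' achieves, for every \emph{fractional} speed assignment, the bound that list scheduling achieves for integral ones. The factor $K+1$, and the factor $3-\rho$ when the speed ratio is at least $2$, equal the integrality gap of the standard linear program. Under a hypothesis of Bazzi and Norouzi-Fard they cannot be improved unless $\mathrm{P}=\mathrm{NP}$. A second algorithm, ``Windows'', has factor $(1+\varepsilon)(K+1)$ for arbitrary processing times on $K$ classes of processors, provided that every class has at least $100\varepsilon^{-2}\ln(250K/\varepsilon^3)$ processors.
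\end{abstract}

\section{Introduction}

Many computers combine a few powerful cores with a larger number of simple ones. The powerful cores shorten the sequential parts of a program and the simple cores supply throughput. A scheduler for such a machine has to decide which tasks should wait for a fast core, and a wrong decision delays everything that depends on the task.

We consider platforms of $m$ processors in $K$ \emph{classes}. Class $k$ has $m_k\ge1$ processors of rational speed $s_k$, where $s_1>\dots>s_K>0$. The joint capability of the $k$ fastest classes is $P_k=\sum_{i\le k}m_is_i$. Our main case is that of \emph{limited asymmetry}, studied by Chatzigiannakis, Giannoulis and Spirakis \cite{CGS08}. There $K=2$, with $m_s$ fast processors of speed $s>1$ and $m-m_s$ slow processors of speed $1$. For such a platform we put
\[
p=m_ss+m-m_s,\qquad \rho=\frac{m_ss}{p}.
\]

A program is a directed acyclic graph (DAG) on $n$ tasks. A task may start only when all its predecessors are complete, and it then runs on one processor without interruption. Except in Section~\ref{sec:general}, tasks have \emph{unit} length, so they take time $1/s_k$ on class $k$. A \emph{chain} is a set of pairwise comparable tasks and an \emph{antichain} is a set of pairwise incomparable ones. The makespan $T$ of a schedule is its last completion time, and $\Topt$ is the least possible makespan.

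On identical processors, list scheduling is within a factor $2$ of the optimum \cite{G66}. No smaller constant is possible under a variant of the Unique Games Conjecture \cite{S11}, and Jansen and Ohnesorge recently obtained the same conclusion from $\mathrm{P}\ne\mathrm{NP}$ \cite{JO26}. With different speeds, the factor of list scheduling grows with the speed ratio \cite{LL74}. Chudak and Shmoys \cite{CS99} removed this dependence by first assigning speeds through a linear program (LP). They obtained the factors $K+2\sqrt K+1$ and $O(\log m)$. Chekuri and Bender \cite{CB01} gave a combinatorial alternative, and Li \cite{L17} reached $O(\log m/\log\log m)$. If the DAG consists of disjoint chains, a factor $2$ is known \cite{W00}.

For unit tasks and two speeds, \cite[Section 4.1]{CGS08} states a factor $3+o(1)$, in expected polynomial time, when the program consists of chains of length $\Omega(n)$ and $sm=n^{\epsilon}$ with $\epsilon<1$. It also states an expected factor $3$ for all DAGs. In Section~\ref{sec:lp} we show that the rounding used there does not have the latter guarantee.

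Later progress came from the more general \emph{hybrid} model, in which the time of a task depends arbitrarily on the class that runs it. For two classes the factor went from $6$ \cite{KMT15} to $3+2\sqrt2$ \cite{FKLS19}, then to $5$ \cite{FLR24}, and recently to $4.147$ in the work of Chen \cite{C26}. For $K$ classes Chen obtains $1+\omega$, where $\omega\ge1$ solves $\omega-\ln\omega=K$. This exceeds $K+1+\ln K$ for $K\ge2$. As far as we know, these are the best factors valid on all platforms with $K$ classes, even for unit tasks and related speeds. Chen also shows that, in the hybrid model, $4.146$ cannot be beaten by rounding the LP and comparing the resulting loads plus critical path with the LP value. From below, Fagnon et al.\ \cite{FKLS19} exclude constants smaller than $3$ for tasks of different lengths, under a hypothesis of Bazzi and Norouzi-Fard \cite{BN15}.

Our approach is to leave the speed assignment fractional and use it only to set priorities. For unit tasks this gives the deterministic factors $K+1$ (Theorem~\ref{thm:K}) and, for two speeds, $3-\rho$ (Theorem~\ref{thm:two}), with no restriction on the DAG or on the numbers of processors. The factor $K+1$ is the integrality gap of the LP, and so is $3-\rho$ for all rational $s\ge2$ and $\rho\in(0,1)$. Under the hypothesis of \cite{BN15} they are also the approximation thresholds (Corollary~\ref{cor:tight}). Finally, using a method of \cite{JO26}, we reach $(1+\varepsilon)(K+1)$ in the hybrid model when every class has a sufficiently large constant number of processors (Theorem~\ref{thm:general}). On such platforms this closes, up to $\varepsilon$, the gap between $4.147$ and the conditional lower bound $3$.

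\section{The LP-relaxation and the Cost of Rounding It}
\label{sec:lp}

Let $\tau_{jk}$ be the time of task $j$ on class $k$, so that $\tau_{jk}=1/s_k$ for unit tasks. A \emph{fractional assignment} consists of numbers $x_{jk}\ge0$ with $\sum_kx_{jk}=1$ for each task $j$. Its task lengths, class loads and longest chain are
\[
\ell_j=\sum_kx_{jk}\tau_{jk},\qquad
D_k=\frac1{m_k}\sum_jx_{jk}\tau_{jk},\qquad
C=\max_{Y\text{ a chain}}\ \sum_{j\in Y}\ell_j .
\]
The relaxation used in \cite{CS99,CGS08,KMT15} has variables $x_{jk}$, $t_j$ and $D$:
\[
\begin{array}{lll}
\textbf{LP:}\quad & \min D\ \text{ over fractional assignments, subject to}\\[2pt]
& D_k\le D & \text{for every class }k,\\
& \ell_j\le t_j\le D & \text{for every task }j,\\
& t_i+\ell_j\le t_j & \text{for every edge }(i,j).
\end{array}
\]
Its value $\LP$ is the minimum of $\max(C,D_1,\dots,D_K)$, and an optimal solution can be found in polynomial time. Every schedule gives a feasible solution, so $\LP\le\Topt$.

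For an \emph{integral} assignment, list scheduling that respects the assignment has makespan
\begin{equation}\label{eq:cs}
T\le C+D_1+\dots+D_K
\end{equation}
by \cite[Theorem 2.1]{CS99}. The method of \cite{CGS08} draws the class of each task at random according to an optimal LP solution and then applies (\ref{eq:cs}). This preserves the expected length of each fixed chain. It does not preserve the expected length of the longest chain, which is what (\ref{eq:cs}) requires.

\begin{proposition}
For unit tasks and two speeds, independent randomized rounding of the optimal LP solution has an unbounded expected approximation factor.
\end{proposition}
\begin{proof}
For an integer $a\ge3$, take $n=a^2+1$ independent tasks, one processor of speed $s=a^2(a-1)$ and $n$ processors of speed $1$. Setting $x_{j2}=1/a$ for all $j$ gives $C=D_1=1/a+1/a^3$ and $D_2=1/a$. In a solution of at most this value, the bound on $C$ forces $x_{j2}\le1/a$ for all $j$, and the bound on $D_1$ forces the average of the $x_{j2}$ to be at least $1/a$. So this solution is the only optimal assignment.

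With probability $1-(1-1/a)^n\ge1-e^{-a}$, the rounding sends some task to a slow processor, and then $T\ge1$. The fast processor alone finishes in time $n/s\le2/a$. \qed
\end{proof}

\section{Time Efficiency of Fractional Speed Assignments}
\label{sec:slots}

We now present the \emph{non-preemptive algorithm ``Slots''} (see Alg.~\ref{alg:slots}), which achieves (\ref{eq:cs}) for unit tasks and any fractional assignment.

Tasks are executed only in fixed intervals, called \emph{slots}. For $u=0,1,2,\dots$, slot $u$ of class $k$ is the interval
\[
\Big[\frac{u}{m_ks_k},\ \frac{u}{m_ks_k}+\frac1{s_k}\Big)
\]
on processor $u\bmod m_k$ of that class. The slots of one processor are disjoint. The processors of a class are staggered, so that the class opens a slot every $1/(m_ks_k)$ time units. The algorithm fills the slots in the order of their \emph{end} times, and each class $k$ ranks the tasks by its own priority $\pi_k$.

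\begin{algorithm}
\KwIn{A DAG of unit tasks and priorities $\pi_k(j)$}
\KwOut{A placement of the tasks in slots}
\BlankLine
Order the slots of all classes by end time, faster class first in a tie\;
\While{some task is not placed}{
 Let $\sigma$ be the next slot and $k$ its class\;
 Call an unplaced task a \emph{candidate} if all its predecessors are placed in slots that end no later than $\sigma$ starts\;
 \If{there is a candidate}{place in $\sigma$ a candidate $j$ with the largest $\pi_k(j)$\;}
}
\caption{\label{alg:slots}``Slots''}
\end{algorithm}

Taking slots by end time is the classical rule for independent unit tasks \cite{DLLV90}. Staggering makes each class behave like a pipelined processor \cite{BJS80}.

For example, take two processors of speed $2$ and one of speed $1$. The order begins with the fast slots $[0,\frac12)$, $[\frac14,\frac34)$ and $[\frac12,1)$, and only then reaches the slow slot $[0,1)$. So the task that starts on the slow processor at time $0$ is chosen among those that the fast processors did not finish by time $1$. This resembles the spoliation rule of \cite{BEK17}, but no task is ever restarted.

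The schedule is feasible by construction, and empty slots can be skipped. Let $r$ be the earliest time at which an unplaced task has all its predecessors placed and complete. The next slot to be filled is the first unvisited slot that starts at or after $r$, and it is found with one division per class. The algorithm thus needs $O(n(n+K))$ arithmetic operations.

In the final schedule, let $f_j$ be the completion time of task $j$. Let $r_j$ be the last completion time of a predecessor of $j$, or $0$ if there is none, and put $L_j=f_j-r_j$. Let $S_k(j)$ be the set of tasks placed in slots of class $k$ that start at or after $r_j$ and end strictly before $f_j$.

\begin{lemma}\label{lem:count}
For every task $j$ and class $k$, each $i\in S_k(j)$ has $\pi_k(i)\ge\pi_k(j)$, and
\[
|S_k(j)|+1\ \ge\ m_ks_k\Big(L_j-\frac1{s_k}\Big).
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be a slot of class $k$ that starts at or after $r_j$ and ends before $f_j$. The slots of the predecessors of $j$ end by time $r_j$, so they are visited before $\sigma$. The slot of $j$ is visited after $\sigma$. Hence $j$ is a candidate for $\sigma$, and $\sigma$ receives another task of at least the same priority.

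These slots are the ones that start in $[r_j,f_j-1/s_k)$. A half-open interval of length $\lambda\ge0$ contains more than $\lambda m_ks_k-1$ multiples of $1/(m_ks_k)$. This proves the inequality if $L_j\ge1/s_k$, and otherwise its right side is negative. \qed
\end{proof}

As in Graham's analysis \cite{G66}, we form a \emph{critical chain} $Y$. Start from a task that completes last, and repeatedly pass to a predecessor that completes last, until there is none. The intervals $(r_j,f_j]$ with $j\in Y$ partition $(0,T]$. Therefore
\begin{equation}\label{eq:chain}
T=\sum_{j\in Y}L_j\ \le\ C+\sum_{j\in Y}(L_j-\ell_j).
\end{equation}
Let $A(j)=\{j\}\cup S_1(j)\cup\dots\cup S_K(j)$, which is a disjoint union. Every task of $A(j)$ completes in $(r_j,f_j]$. Hence \emph{the sets $A(j)$ with $j\in Y$ are pairwise disjoint}. We charge the delay $L_j-\ell_j$ to the tasks of $A(j)$.

\begin{theorem}\label{thm:K}
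For any DAG of unit tasks, any platform with $K$ speeds and any fractional assignment $x$, ``Slots'' with priorities $\pi_k(j)=x_{jk}$ has makespan
\[
T\le C+D_1+\dots+D_K .
\]
In particular, a schedule with $T\le(K+1)\LP\le(K+1)\Topt$ can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
By the two parts of Lemma~\ref{lem:count},
\[
L_j-\ell_j=\sum_kx_{jk}\Big(L_j-\frac1{s_k}\Big)
\le\sum_k\frac{x_{jk}\,(|S_k(j)|+1)}{m_ks_k}
\le\sum_k\sum_{i\in A(j)}\frac{x_{ik}}{m_ks_k}.
\]
In the last step, task $j$ itself accounts for the term $+1$ in every class. The sets $A(j)$ with $j\in Y$ are disjoint, so the right sides sum over $Y$ to at most $\sum_kD_k$. Now apply (\ref{eq:chain}). For the last claim, take an optimal LP solution. \qed
\end{proof}

\section{Sharp Bounds for Systems of Limited Asymmetry}
\label{sec:two}

Theorem~\ref{thm:K} treats the classes separately. But a task that waits long enough to fill the slots of class $k$ also fills those of all faster classes. To use this, we give all classes the same priority. Define
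\[
\Gamma=1+\sum_{k=1}^K\frac{m_ks_k}{P_k}.
\]
Then $\Gamma<K+1$ for $K\ge2$, and $\Gamma=3-\rho$ for two speeds.

\begin{theorem}\label{thm:gamma}
Suppose that $m_k(s_k/s_{k+1}-1)\ge1$ for all $k<K$. For any DAG of unit tasks and any fractional assignment $x$, let $h_j=\sum_kx_{jk}/P_k$. Then ``Slots'' with priorities $\pi_1(j)=\dots=\pi_K(j)=h_j$ has makespan
\[
T\le C+\sum_k\frac{m_ks_k}{P_k}\,D_k .
\]
For an optimal LP solution this is at most $\Gamma\LP$.
\end{theorem}
\begin{proof}
Fix a task $j$ and a class $k$. For a class $e<k$ we have $s_k\le s_{e+1}$. So Lemma~\ref{lem:count} and the assumption give
\[
|S_e(j)|\ge m_es_e\Big(L_j-\frac1{s_k}\Big)+m_e\Big(\frac{s_e}{s_k}-1\Big)-1
\ge m_es_e\Big(L_j-\frac1{s_k}\Big).
\]
Adding these inequalities to that of Lemma~\ref{lem:count} for class $k$, we get $|A(j)|\ge P_k(L_j-1/s_k)$. All tasks $i\in A(j)$ have $h_i\ge h_j$, and so
\[
L_j-\ell_j=\sum_kx_{jk}\Big(L_j-\frac1{s_k}\Big)\le|A(j)|\,h_j\le\sum_{i\in A(j)}h_i .
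\]
By (\ref{eq:chain}) and disjointness, $T\le C+\sum_ih_i=C+\sum_km_ks_kD_k/P_k$. \qed
\end{proof}

With two speeds, the assumption fails only if the speeds are so close that ordinary list scheduling is good enough. This gives our main result.

\begin{theorem}\label{thm:two}
For any DAG of unit tasks, and any platform with $m_s$ processors of speed $s>1$ and $m-m_s$ processors of speed $1$, a non-preemptive schedule with
\[
T\le\min\Big(3-\rho,\ 1+s-\frac sp\Big)\cdot\LP\ \le\ (3-\rho)\,\Topt
\]
can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
We return the better of two schedules. One is produced by ``Slots'' from an optimal LP solution, with the priorities of Theorem~\ref{thm:gamma}. The other is a list schedule, which never leaves a processor idle while a ready task waits.

The second term of the minimum is the bound of Liu and Liu \cite{LL74} for the list schedule. We recall its proof. The LP constraints imply that $n\le p\LP$ and that a chain has at most $s\LP$ tasks. Whenever a processor is idle, a task of the critical chain is running. So the total duration $\theta$ of such moments is at most $s\LP$. Counting work gives $n\ge p(T-\theta)+\theta$, and hence
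\[
T\le\frac np+\theta\Big(1-\frac1p\Big)\le\Big(1+s-\frac sp\Big)\LP .
\]

If $m_s(s-1)\ge1$, Theorem~\ref{thm:gamma} gives the first term. Otherwise $s<1+1/m_s$. Since $p\ge m_ss$, we then have
\[
\Big(1+s-\frac sp\Big)+\rho=1+s+\frac{(m_s-1)s}{p}<2+\frac1{m_s}+\frac{m_s-1}{m_s}=3,
\]
so the list schedule meets both bounds. \qed
\end{proof}

\subsection{A matching lower bound}

We bound the integrality gap $\Topt/\LP$ from below without any assumption. The same construction gives hardness of approximation under the following statement, which is Hypothesis~5 of \cite{BN15}.

\begin{hypothesis}\label{hyp}
Fix $\xi,\delta>0$ and integers $q,Q>1$. Given a graph with layers $V_1,\dots,V_q$ of $\nu$ vertices each, and with edges only between consecutive layers, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Each $V_i$ has a partition into parts $V_{i,0},\dots,V_{i,Q-1}$ of size at least $(1-\xi)\nu/Q$, such that an edge between $V_{i,c}$ and $V_{i+1,c'}$ implies $c\le c'$.
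\item[No:] For each $i<q$, any $\delta\nu$ vertices of $V_i$ and any $\delta\nu$ vertices of $V_{i+1}$ are joined by an edge.
\end{description}
\end{hypothesis}

We adapt the pipelining reductions of \cite{BN15,FKLS19}. To work with unit tasks and a fixed speed ratio, we use layers that are slightly too wide for the fastest class, as Svensson \cite{S11} does for identical processors. A \emph{multiple} of a platform is obtained by multiplying all $m_k$ by the same positive integer. This changes neither $\Gamma$ nor $\rho$.

\begin{theorem}\label{thm:lower}
Fix integers $K\ge2$ and $Q\ge\max(5,K)$. Fix a platform with $s_k\ge Qs_{k+1}$ for $2\le k<K$, which is no restriction if $K=2$. Put
\[
\Gamma'=\min\Big(2,\frac{s_1}{s_2}\Big)+\sum_{k=2}^K\frac{m_ks_k}{P_k},
\qquad \gamma=\Big(1-\frac K{Q+1}\Big)\Gamma' .
\]
For unit tasks on multiples of this platform:
\begin{itemize}
\item[(a)] there are instances with $\Topt\ge\gamma\LP$;
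\item[(b)] if Hypothesis~\ref{hyp} holds and $\mathrm{P}\ne\mathrm{NP}$, no polynomial time algorithm has approximation factor $\gamma$.
\end{itemize}
Both claims remain true if every class must have at least a given constant number of processors.
\end{theorem}
\begin{proof}
Rescale time so that the speeds are integers. Put $g=Q-K+1$, $\delta=1/Q^2$ and $\xi=\delta/Q$. A \emph{round} consists of $gs_1$ layers of \emph{kind} $1$, followed by $s_k$ layers of kind $k$ for $k=2,\dots,K$. We take a layered graph of $Q$ rounds, which fixes $q$. Graphs of bounded size can be decided directly, so we may assume that $\nu$ exceeds any given constant, and in particular that $\nu\ge Q^3$. Let
\[
b=\lceil(1+\delta)\nu/Q\rceil\le(1+2\delta)\nu/Q .
\]
We use $gbm_k$ processors of speed $s_k$. A vertex of kind $1$ becomes $m_1$ tasks, and a vertex of kind $k\ge2$ becomes $gm_k$ tasks. For every edge, all tasks of the vertex in the earlier layer precede all tasks of the other vertex.

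\smallskip\noindent\emph{The Yes case.}
Each part has at most $\nu-(Q-1)(1-\xi)\nu/Q\le b$ vertices. For $c=0,\dots,Q-1$, \emph{stream} $c$ starts at time $c$ and executes the parts $V_{1,c},V_{2,c},\dots$ one after another. All tasks of a part of kind $k$ run in parallel at speed $s_k$. A stream thus spends $g$ time units of each round on class $1$ and one time unit on each other class, which makes $Q$ in total.

An edge never leads to an earlier stream, so the dependencies are respected. For an integer $t$, the positions $(t-c)\bmod Q$ of the streams within their rounds are distinct. So during $[t,t+1)$ at most $g$ streams use class $1$, each needing at most $bm_1$ processors. At most one stream uses a class $k\ge2$, and it needs at most $gbm_k$ processors. The schedule is feasible, and $\Topt<Q(Q+1)$.

\smallskip\noindent\emph{The No case.}
Consider any schedule. A vertex \emph{starts} when its first task starts and \emph{ends} when its last task ends. Let $d=\lceil\delta\nu\rceil$. In layer $i$, let $\alpha_i$ be the $d$-th smallest start time and $\beta_i$ the $d$-th largest end time. Some edge joins the $d$ last-ending vertices of $V_i$ to the $d$ first-starting vertices of $V_{i+1}$, so $\beta_i\le\alpha_{i+1}$. The number of vertices of $V_i$ that are executed entirely within $[\alpha_i,\beta_i]$ is at least
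\[
\nu-2(d-1)\ge(1-2\delta)\nu\ge(1-4\delta)Qb>(Q-1)b\ge gb .
\]
In particular $\alpha_i<\beta_i$, and $T\ge\sum_i(\beta_i-\alpha_i)$.

For a layer of kind $1$, more than $gbm_1$ tasks run within $[\alpha_i,\beta_i]$. Either a processor of class $1$ runs two of them, or a slower processor runs one. Thus $\beta_i-\alpha_i\ge\min(2/s_1,1/s_2)$.

For a layer of kind $k\ge2$, at least $g^2bm_k$ tasks run within the interval. If they all use classes $1,\dots,k$, whose capability is $gbP_k$, then $\beta_i-\alpha_i\ge gm_k/P_k$. Otherwise $k<K$, and $\beta_i-\alpha_i\ge1/s_{k+1}\ge Q/s_k\ge gm_k/P_k$.

Each round therefore contributes at least $g\Gamma'$, and $\Topt\ge Qg\Gamma'=\gamma\,Q(Q+1)$. Together with the Yes case this proves (b).

\smallskip\noindent\emph{The integrality gap.}
Join consecutive layers completely, so that the No case holds. Assign the tasks of kind $k$ to class $k$. Each round adds $Q$ to $C$ and $\nu/b\le Q$ to each $D_k$. Hence $\LP\le Q^2$, which proves (a). \qed
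\end{proof}

\begin{corollary}\label{cor:tight}
For unit tasks, the supremum of $\Topt/\LP$ equals
\begin{itemize}
\item[(1)] $3-\rho$ over the two-speed platforms with given rational $s\ge2$ and $\rho\in(0,1)$;
\item[(2)] $\min(3,1+s)$ over the two-speed platforms with given rational $s>1$;
\item[(3)] $K+1$ over the platforms with a given number $K\ge2$ of speeds.
\end{itemize}
In each case this approximation factor is achieved in polynomial time. If Hypothesis~\ref{hyp} holds and $\mathrm{P}\ne\mathrm{NP}$, no smaller constant is.
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:K} and~\ref{thm:two}. For the lower bounds, let $Q$ grow in Theorem~\ref{thm:lower}. With two speeds $\Gamma'=\min(2,s)+1-\rho$. This gives (1), and it gives (2) as $\rho\to0$. For (3) take $s_k=Q^{K-k}$ and $m_k=Q^{2k}$, so that $m_ks_k/P_k\ge1-1/Q$ for all $k$. \qed
\end{proof}

\section{Arbitrary Processing Times on Large Platforms}
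\label{sec:general}

We now allow any positive rational times $\tau_{jk}$, which is the hybrid model. We call the classes \emph{related} if $\tau_{jk}=w_j/s_k$ for task lengths $w_j$. Fixed slots no longer apply, since tasks of different lengths would not fit them.

The \emph{non-preemptive algorithm ``Windows''} (see Alg.~\ref{alg:windows}) follows the method of Jansen and Ohnesorge \cite[Section 2.2]{JO26} for moldable tasks on identical processors. From them we take the time windows, the random choice among proposed executions, the reserved processor and the derandomization. What we add is Lemma~\ref{lem:price}, the counterpart of Lemma~\ref{lem:count}. It allows one window to serve all classes, so that the class of a task can be chosen after the windows are fixed.

Fix an optimal LP solution $x$ and a rational $\varepsilon\in(0,1]$, and put $\eta=\varepsilon/5$. Define the \emph{price} of task $j$ as
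\begin{equation}\label{eq:price}
h_j=\sum_k\frac{x_{jk}\tau_{jk}}{m_k}\ \text{ in general,}\qquad
h_j=\sum_k\frac{x_{jk}w_j}{P_k}\ \text{ for related classes.}
\end{equation}
Let $H=\sum_jh_j$. Then $C+H\le(K+1)\LP$ in the first case and $C+H\le\Gamma\LP$ in the second.

\begin{lemma}\label{lem:price}
For $L\ge0$, let $n_j(L)=\sum_km_k\lfloor L/\tau_{jk}\rfloor$. With either price in (\ref{eq:price}),
\[
h_j\,n_j(L)\ge L-\ell_j .
\]
\end{lemma}
\begin{proof}
For each class $k$ we have $n_j(L)\ge m_k(L-\tau_{jk})/\tau_{jk}$, that is, $(\tau_{jk}/m_k)\,n_j(L)\ge L-\tau_{jk}$. For related classes, $\tau_{je}\le\tau_{jk}$ for $e\le k$, and so
\[
n_j(L)\ge\sum_{e\le k}\frac{m_es_e}{w_j}(L-\tau_{je})\ge\frac{P_k}{w_j}(L-\tau_{jk}),
\]
that is, $(w_j/P_k)\,n_j(L)\ge L-\tau_{jk}$. In both cases multiply by $x_{jk}$ and sum over $k$. \qed
\end{proof}

Next we give each task a \emph{share} $u_j$ of the whole platform. The following lemma is an approximate form of the entropy splitting of \cite{CKLMS90}, and it replaces the minimum-cost flow of \cite{JO26}. Its proof uses an exchange argument known from proportional approval voting \cite{AEH18}.

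\begin{lemma}\label{lem:shares}
Let $N=\lceil n/\eta\rceil$. In time polynomial in the input size and $1/\eta$, one can find shares $u_j\ge1/(N+n)$ such that
\[
\sum_{j\in B}u_j\le1\ \text{ for every antichain }B,\qquad
\sum_{j\in Y}\frac{h_j}{u_j}\le(1+\eta)H\ \text{ for every chain }Y .
\]
\end{lemma}
\begin{proof}
Keep a multiset of $N$ chains, initially arbitrary, and let $c_j$ be the number of them that contain $j$. The potential
\[
\Phi=\sum_jh_j\sum_{i=1}^{c_j}\frac1i
\]
lies in $[0,NH]$. A longest path computation finds a chain $Y$ that maximizes $\sum_{j\in Y}h_j/(c_j+1)$. If this sum exceeds $H/N$, add $Y$ to the multiset, which raises $\Phi$ by the same sum.

With the updated counts, deleting a chain $Y'$ lowers $\Phi$ by $\sum_{j\in Y'}h_j/c_j$. Over the $N+1$ chains these losses total at most $H$. So we can delete a chain at a loss of at most $H/(N+1)$. Each such exchange gains at least $H/(N(N+1))$, and there are at most $N^2(N+1)$ exchanges.

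At the end, $\sum_{j\in Y}h_j/(c_j+1)\le H/N$ for every chain $Y$. Put $u_j=(c_j+1)/(N+n)$. The bound for chains follows from $(N+n)/N\le1+\eta$. An antichain $B$ meets each chain at most once, so $\sum_{j\in B}(c_j+1)\le N+n$. \qed
\end{proof}

\begin{algorithm}
\KwIn{A DAG, times $\tau_{jk}$ and $\eta\in(0,1/5]$}
\KwOut{A non-preemptive schedule}
\BlankLine
Solve the LP, and compute the prices $h_j$ and the shares $u_j$\;
\ForEach{task $j$, in topological order}{
 Give $j$ a half-open \emph{window} of length $L_j=\ell_j+h_j/((1-\eta)u_j)$, starting when the last window of a predecessor ends (or at $0$)\;
 For each class $k$, let the \emph{proposals} of $j$ be the first $\lfloor L_j/\tau_{jk}\rfloor$ consecutive half-open intervals of length $\tau_{jk}$ in the window\;
 Draw one proposal, independently of other tasks, so that each proposal of class $k$ has probability at most $(1-\eta)m_ku_j$\;
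}
Call a task of class $k$ \emph{excess} if the start of its proposal lies in at least $m_k-1$ other drawn proposals of class $k$\;
Order the tasks by proposed start, and delay each by the total processing time of the excess tasks before it\;
In each class, run the excess tasks on one processor and the other tasks on the remaining processors\;
\caption{\label{alg:windows}``Windows''}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\varepsilon\in(0,1]$ be rational, and suppose that each of the $K$ classes has at least $100\varepsilon^{-2}\ln(250K/\varepsilon^3)$ processors. For any DAG and any positive rational times $\tau_{jk}$, a non-preemptive schedule with
\[
T\le(1+\varepsilon)(K+1)\,\LP\le(1+\varepsilon)(K+1)\,\Topt
\]
can be found deterministically, in time polynomial in the input size and $1/\varepsilon$. For related classes, $K+1$ can be replaced by $\Gamma$, which is $3-\rho$ for two speeds.
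\end{theorem}
\begin{proof}
\emph{The windows.} By Lemma~\ref{lem:shares}, all windows end by time
\[
Z=C+\frac{1+\eta}{1-\eta}\,H .
\]
The tasks whose windows contain a given time form an antichain, so their shares sum to at most $1$.

\smallskip\noindent\emph{The random choice is possible.} By Lemma~\ref{lem:price}, the probability limits of the proposals of $j$ sum to
\[
(1-\eta)u_j\,n_j(L_j)\ge(1-\eta)u_j\,\frac{L_j-\ell_j}{h_j}=1 .
\]
Go through the proposals and give each as much probability as its limit allows, until the total is $1$. Each limit is at least $\frac45/(N+n)$, so at most $2(N+n)$ proposals are used and no others need be generated.

At most one proposal of $j$ of class $k$ contains a given time $t$. Hence the number $X_k(t)$ of drawn proposals of class $k$ that contain $t$ satisfies
\begin{equation}\label{eq:mean}
\mathbb{E}\,X_k(t)\le(1-\eta)m_k .
\end{equation}

\smallskip\noindent\emph{Every outcome is feasible.} Among any $m_k$ drawn proposals of class $k$ with a common point, one with the latest start is excess. So at most $m_k-1$ non-excess proposals of class $k$ overlap at any time, and greedy interval colouring distributes them over $m_k-1$ processors.

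The delays do not decrease along the order. So if one proposal ends by the time another starts, the same holds after the delays. This preserves the dependencies and the colouring. An excess task ends by the time any later task in the order starts, so one processor per class suffices for the excess tasks. If $W$ is their total processing time, then $T\le Z+W$.

\smallskip\noindent\emph{The excess is small.} Condition on task $j$ drawing a proposal of class $k$ that starts at $t$. The number $X$ of other drawn proposals of class $k$ containing $t$ is a sum of independent indicators, with mean at most $(1-\eta)m_k$ by (\ref{eq:mean}). Thus
\[
\mathbb{E}\,(1-\eta)^{-X}\le\exp\Big(\frac{\eta}{1-\eta}\,\mathbb{E}X\Big)\le e^{\eta m_k}.
\]
Markov's inequality and $\ln(1-\eta)\le-\eta-\eta^2/2$ give
\[
\Pr[X\ge m_k-1]\le(1-\eta)^{m_k-1}e^{\eta m_k}\le\frac{e^{-\eta^2m_k/2}}{1-\eta}.
\]
Integrating (\ref{eq:mean}) shows that the drawn proposals of class $k$ have expected total length at most $(1-\eta)m_kZ$. Therefore
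\[
\mathbb{E}\,W\le Z\sum_km_ke^{-\eta^2m_k/2}.
\]
We always have $m_ke^{-\eta^2m_k/4}\le2/\eta^2$. The assumption of the theorem reads $m_k\ge4\eta^{-2}\ln(2K/\eta^3)$, so $e^{-\eta^2m_k/4}\le\eta^3/(2K)$. It follows that $\mathbb{E}\,W\le\eta Z$.

\smallskip\noindent\emph{Derandomization.} Suppose that some tasks already have fixed proposals. The conditional expectation of $W$ is a sum of polynomially many terms, one per proposal. Each term is the length of the proposal, times its probability, times a tail probability of a sum of at most $n$ independent indicators. The tail probability can be computed exactly by dynamic programming. So we can fix the proposals one task at a time without increasing the conditional expectation, and we end with $W\le\eta Z$. Since $\eta\le1/5$,
\[
T\le(1+\eta)Z\le\frac{(1+\eta)^2}{1-\eta}(C+H)\le(1+4\eta)(C+H)\le(1+\varepsilon)(C+H).
\]
The bounds on $C+H$ stated after (\ref{eq:price}) finish the proof. \qed
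\end{proof}

Theorem~\ref{thm:lower} applies to platforms with large classes. So, if Hypothesis~\ref{hyp} holds and $\mathrm{P}\ne\mathrm{NP}$, the constant $K+1$ in Theorem~\ref{thm:general} cannot be lowered for $K\ge2$, and neither can $3-\rho$ for $s\ge2$. There is no conflict with the barrier $4.146$ of \cite{C26}, because we never apply (\ref{eq:cs}) to the rounded assignment.

\section{Conclusions and Future work}

For unit tasks, ``Slots'' turns any fractional speed assignment into a non-preemptive schedule that obeys the Chudak--Shmoys bound. This led to the deterministic factors $K+1$ for $K$ speeds and $3-\rho$ for two speeds. The first matches the integrality gap and a conditional hardness bound, and so does the second when $s\ge2$. When all classes are large, ``Windows'' comes within $1+\varepsilon$ of $K+1$ for arbitrary processing times, and of $3-\rho$ for arbitrary task lengths on two speeds.

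Three questions remain open. The first is whether $3+\varepsilon$ is achievable for arbitrary processing times when one of the two classes has only a few processors; there we do not improve on \cite{C26}. The second is the threshold for unit tasks with given $\rho$ and $1<s<2$, which under Hypothesis~\ref{hyp} lies between $1+s-\rho$ and $\min(3-\rho,1+s)$. The third is the threshold for a single fast processor, since our lower bound lets both classes grow.

\end{document}
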